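# Near-Optimal Policy Composition for Diminishing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask reinforcement learning (RL), an agent often has to build a policy for a new task from policies it already holds. When rewards are fixed, generalized policy improvement (GPI) does this without loss. However, when a state's reward shrinks by a factor $\lambda$ at each visit, the stationary greedy composition analyzed by Moskovitz et al. (2023) may keep only a fraction of order $\kappa=(1-\gamma)/(1-\gamma\lambda)$ of the best stored value. In this paper we introduce *occupancy-weighted GPI*, a closed-form stationary rule that keeps a fraction $\Omega\big(\kappa+\sqrt{(1-\gamma)/\log|\mathcal S|}\big)$ from every state at once. For fixed $\lambda<1$, the dependence on the effective horizon thus improves from linear to square root. The guarantee allows for inexact values and a misjudged $\lambda$. We also show that the best fraction any stationary policy can guarantee is $\Theta(\kappa+\sqrt{1-\gamma})$, uniformly in $\gamma$ and $\lambda$, so the rule is optimal up to a factor $O(\sqrt{\log|\mathcal S|})$.

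## 1 Introduction

A picker halfway along a hedgerow can do well by walking left, and equally well by walking right. She does badly if she forgets at each bush which way she came and heads for whichever side was originally richer. The answer may flip with every step, leaving her to shuttle between two bare bushes. Tossing a coin would serve her better, since in $H$ steps she would reach about $\sqrt H$ of them.

An RL agent meets the same difficulty when it combines stored policies in a world whose rewards run out. Moskovitz, Hromadka, Touati, Borsa and Sahani [1] formalized this setting as one of *diminishing marginal utility* (DMU) and introduced the $\lambda$ representation ($\lambda$R) to evaluate policies in it. Their main theorem extends GPI [2] to DMU. It bounds the loss of the stationary policy that is greedy with respect to the stored values. Unless $\lambda$ is very close to one, this bound is almost as large as the greatest possible return.

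In this paper, we determine how much a stationary composition has to lose. We first show that the greedy rule really can lose a factor proportional to the horizon (Section 3). We then give a randomized rule, computed directly from the stored policies' representations, that loses only the square root of the horizon up to a logarithmic term (Section 4). A corrected form of the bound of [1] is a limiting case of its guarantee. Finally, we show that the square root cannot be improved, and that some stationary policy attains it even against competitors with unlimited memory (Section 5).

## 2 Preliminaries

**RL under DMU.** An environment has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $p$, and a discount factor $\gamma\in(0,1)$. A task consists of initial rewards $r:\mathcal S\to[0,\infty)$ and a rate $\lambda\in[0,1]$. Rewards are also taken to be nonnegative in the proof of the GPI theorem of [1]. Let $n_t(x)$ count the visits to $x$ strictly before time $t$, and let $0^0=1$. A policy $\sigma$, which may depend on the history, has value

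$$V_\lambda^\sigma(s)\triangleq\mathbb E_\sigma\Big[\sum_{t\ge0}\gamma^t\lambda^{n_t(s_t)}r(s_t)\,\Big|\,s_0=s\Big].$$

Fixing the first action as well gives $Q^\sigma_\lambda(s,a)$. A *stationary* policy $\pi$ draws its action from a distribution that depends on the current state only. We write $P^\pi$ for its transition matrix. Throughout,

$$\delta\triangleq1-\gamma,\qquad \kappa\triangleq\frac{1-\gamma}{1-\gamma\lambda}.$$

**Value Decomposition.** For stationary $\pi$, the successor representation (SR) [3] is $M^\pi=(I-\gamma P^\pi)^{-1}$. The first-occupancy representation [4] is $F^\pi(s,x)=\mathbb E_\pi[\gamma^{\tau_x}\mid s_0=s]$, where $\tau_x\ge0$ is the first time at $x$. The $\lambda$R [1] is

$$\Phi^\pi_\lambda(s,x)\triangleq\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\lambda^{n_t(x)}\mathbb 1(s_t=x)\,\Big|\,s_0=s\Big],$$

so that $V^\pi_\lambda=\Phi^\pi_\lambda r$. A standard renewal argument relates the three (Appendix A).

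**Lemma 2.1 (Rescaling).** *Let $G^\pi(x)=M^\pi(x,x)$ and $\omega^\pi_\lambda(x)=1/\big(\lambda+(1-\lambda)G^\pi(x)\big)$. Then $G^\pi(x)\in[1,1/\delta]$, $\omega^\pi_\lambda(x)\in[\kappa,1]$, and*

$$M^\pi(s,x)=F^\pi(s,x)\,G^\pi(x),\qquad \Phi^\pi_\lambda(s,x)=M^\pi(s,x)\,\omega^\pi_\lambda(x).$$

*If $\lambda\le\lambda'$, then $\frac{1-\gamma\lambda'}{1-\gamma\lambda}\,\omega^\pi_{\lambda'}\le\omega^\pi_\lambda\le\omega^\pi_{\lambda'}$.*

In particular, $V_\lambda^\pi=M^\pi r^\pi_\lambda$, where $r^\pi_\lambda(x)\triangleq r(x)\,\omega^\pi_\lambda(x)$.

**Policy Composition.** The agent holds a library of stationary policies $\pi_1,\dots,\pi_n$, whose best value on the current task is

$$W(s)\triangleq\max_jV_\lambda^{\pi_j}(s).$$

Given action-value estimates with error at most $\epsilon$, greedy GPI is the stationary policy $\pi(s)\in\arg\max_a\max_j\tilde Q^{\pi_j}(s,a)$. For an agent that assumes the rate $\hat\lambda$, Theorem 5.1 of [1] states that

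$$Q^\pi(s,a)\ge\max_jQ^{\pi_j}(s,a)-\frac1{1-\gamma}\Big(2\epsilon+|\lambda-\hat\lambda|\,\|r\|_\infty+\frac{\gamma(1-\lambda)\,r(s,a)}{1-\lambda\gamma}\Big).\tag{2.1}$$

## 3 Composition under Diminishing Rewards

**Problem Statement.** Like [1], we want one stationary policy that competes with the library from every start state. We measure it by the largest $c$ for which $V^\pi_\lambda(s)\ge c\,W(s)$ for all $s$. Let $c^*(\gamma,\lambda)$ be the supremum of the factors $c$ that are attainable for every environment, reward vector and library. Ordinary GPI shows that $c^*(\gamma,1)=1$.

**Greed is Costly.** One might hope to improve (2.1) by a sharper analysis of the same policy. The next result shows that little can be gained this way. This and all later results are proved in Appendix B.

**Proposition 3.1 (Greedy Loss).** *For every $\gamma\in(0,1)$ and $\lambda<1$, there are a task, a library consisting of one policy $\pi_1$ that is optimal for another task, and a state $o$ with $r(o)=0$, such that greedy GPI with exact values satisfies*

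$$Q^\pi_\lambda(o,a)<\min\{1,2\kappa\}\;Q^{\pi_1}_\lambda(o,a)\qquad\text{for all }a.$$

Two corrections to (2.1) are needed before we compare with it.

First, (2.1) asserts that there is no loss at $o$, so it fails as printed. We read it with $\|r\|_\infty$ in place of $r(s,a)$. Its last term then contributes a loss of $(1-\kappa)\|r\|_\infty/\delta$.

Second, its middle term is derived from the claim $\|Q_\lambda-Q_{\hat\lambda}\|_\infty\le|\lambda-\hat\lambda|\,\|r\|_\infty/\delta$. At an absorbing state with unit reward, $\lambda=1$ and $\gamma=\hat\lambda=0.9$, the left side exceeds $4$ and the right side is $1$. We therefore measure a misjudged rate by the factor from Lemma 2.1,

$$\rho\triangleq\frac{1-\gamma\max\{\lambda,\hat\lambda\}}{1-\gamma\min\{\lambda,\hat\lambda\}}.$$

## 4 Occupancy-Weighted GPI

**A Composition Rule for DMU.** By Lemma 2.1, a stationary policy is penalized at $x$ according to how often it returns to $x$. A good composition should therefore favor valuable policies without creating short loops. We weight each stored policy by a power of its value, which serves the first aim, and by its occupancy of the current state, which serves the second. The occupancy factor tends to let the policy that would have brought the agent to a state also carry it onward.

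**Definition 4.1 (Occupancy-Weighted GPI).** Let $q\ge1$, and let $\tilde V^j$ be estimates with $\|\tilde V^j-V^{\pi_j}_{\hat\lambda}\|_\infty\le\epsilon$. Define scores $Y_j=\tilde V^j+2\epsilon/\delta$, which are nonnegative, and choose $j(s)\in\arg\max_jY_j(s)$. Let $\mu_j(s)=1/Y_j(s)$ if $j=j(s)$ and $Y_j(s)>0$, and let $\mu_j(s)=0$ otherwise. Set

$$d_j(x)=\sum_s\mu_j(s)M^{\pi_j}(s,x),\qquad 
\pi(a\mid s)=\frac{\sum_jd_j(s)\,Y_j(s)^{q+1}\,\pi_j(a\mid s)}{\sum_jd_j(s)\,Y_j(s)^{q+1}}.\tag{4.1}$$

Where the denominator vanishes, $\pi(\cdot\mid s)$ is arbitrary.

The rule needs one additional vector–matrix product per stored policy, and no planning or learning. Our main result is its guarantee.

**Theorem 4.1 (Composition).** *Let $\xi=|\mathcal S|^{-1/q}$ and*

$$c_q=\max\Big\{\kappa,\ \frac13\sqrt{\frac{2(1-\gamma)}{q+2}}\Big\}.$$

*For every true rate $\lambda\in[0,1]$ and every state $s$, the policy (4.1) satisfies*

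$$V^\pi_\lambda(s)\ \ge\ c_q\Big(\xi\rho\,\max_jV_\lambda^{\pi_j}(s)-\frac{(4-2\xi)\,\epsilon}{1-\gamma}\Big).\tag{4.2}$$

*In particular, if $|\mathcal S|\ge2$, $q=2\ln|\mathcal S|$, $\epsilon=0$ and $\hat\lambda=\lambda$, then*

$$V^\pi_\lambda(s)\ \ge\ \frac15\max\Big\{3\kappa,\ \sqrt{\frac{1-\gamma}{1+\ln|\mathcal S|}}\Big\}\,\max_jV^{\pi_j}_\lambda(s).\tag{4.3}$$

To compare with (2.1), take $\hat\lambda=\lambda$ and let $q\to\infty$. Since $W\le\|r\|_\infty/\delta$, the right side of (4.2) tends to

$$\kappa\Big(W(s)-\frac{2\epsilon}{\delta}\Big)\ \ge\ W(s)-\frac1{1-\gamma}\Big(2\epsilon+\frac{\gamma(1-\lambda)\|r\|_\infty}{1-\lambda\gamma}\Big).$$

This is the corrected bound of [1], and for $\lambda=1$ it is the bound of [2]. The improvement comes from finite $q$. For fixed $\lambda<1$ and horizon $H=1/\delta$, greedy GPI can lose a factor $\Omega(H)$, whereas (4.1) loses $O(\sqrt{H\log|\mathcal S|})$. Appendix C converts these statements to action values.

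## 5 The Limits of Stationary Composition

We now ask whether any other stationary policy could do better. If we give up the closed form, the logarithm disappears and the benchmark can be made much stronger.

**Theorem 5.1 (Existence).** *Let $V^*_\lambda(s)$ be the supremum of $V^\sigma_\lambda(s)$ over all history-dependent policies $\sigma$. Every task has a stationary policy $\pi$ such that*

$$V^\pi_\lambda(s)\ \ge\ \max\Big\{\kappa,\ \frac{\sqrt{1-\gamma}}{1+\lambda\sqrt{1-\gamma}}\Big\}\,V^*_\lambda(s)\qquad\text{for all }s.$$

A version of the hedgerow from the introduction, with a library of just two policies, shows that this is the right order.

**Theorem 5.2 (Optimal Factor).** *For all $\gamma\in(0,1)$ and $\lambda\in[0,1]$,*

$$\tfrac13\big(\kappa+\sqrt{1-\gamma}\big)\ \le\ c^*(\gamma,\lambda)\ \le\ 10\big(\kappa+\sqrt{1-\gamma}\big).$$

*Moreover, $\sqrt{1-\gamma}\le c^*(\gamma,0)\le\sqrt{1-\gamma^2}$. For each fixed $\lambda<1$, as $\gamma\to1$,*

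$$1-o(1)\ \le\ c^*(\gamma,\lambda)/\sqrt{1-\gamma}\ \le\ \sqrt2+o(1).$$

There are thus two regimes. When $1-\lambda=O(\sqrt{1-\gamma})$, the factor $\kappa$ is already of the best possible order. When rewards decay faster, the best order is $\sqrt{1-\gamma}$, whatever the value of $\lambda$. In both regimes, (4.3) is within $O(\sqrt{\log|\mathcal S|})$ of $c^*$.

## 6 Conclusion

**Limitations.** First, Theorem 5.1 rests on a fixed-point argument, and we do not know whether its policy can be found efficiently. Removing the logarithm from a closed-form rule remains open. Second, Theorem 4.1 allows errors in the values and the rate, but it assumes exact occupancies $d_j$. Third, our results, like (2.1), concern stationary policies. The agents in the composition experiments of [1] instead receive the depleted reward vector at every step. With exact values and the correct rate, such an agent performs ordinary GPI on an enlarged state space and loses nothing. The factor $c^*$ is the cost of acting without that information or any other memory.

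In this work, we found the optimal order of the guarantee for stationary policy composition under diminishing rewards. We also gave a rule that attains it up to a factor $O(\sqrt{\log|\mathcal S|})$ at about the cost of evaluating the library.

---

# Appendix

## A Derivation of the Rescaling Identity

We prove Lemma 2.1. Start the chain at $x$, let $T\ge1$ be its first return time, and put $\theta=\mathbb E_\pi[\gamma^T]\in[0,\gamma]$. By the strong Markov property, the $(k+1)$st visit to $x$ from $s$ has expected discount $F^\pi(s,x)\theta^k$. Hence

$$\Phi^\pi_\lambda(s,x)=\frac{F^\pi(s,x)}{1-\lambda\theta}.$$

Taking $\lambda=1$ gives $G^\pi(x)=1/(1-\theta)\in[1,1/\delta]$ and $M^\pi(s,x)=F^\pi(s,x)G^\pi(x)$. It follows that $\omega^\pi_\lambda(x)=(1-\theta)/(1-\lambda\theta)$, which gives the formula for $\Phi_\lambda^\pi$.

For $\lambda\le\lambda'$, the ratio $\omega^\pi_\lambda(x)/\omega^\pi_{\lambda'}(x)=(1-\lambda'\theta)/(1-\lambda\theta)$ is nonincreasing in $\theta$. Its values at $\theta=0$ and $\theta=\gamma$ give the comparison of rates. The case $\lambda'=1$ gives $\omega^\pi_\lambda(x)\in[\kappa,1]$. ∎

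## B Theoretical Analysis

### B.1 Proof of Proposition 3.1

The states are $o,u,v,e_1,\dots,e_N$ and an absorbing state $\bot$. The initial reward is $0$ at $o$ and $\bot$, and $1$ elsewhere. At $u$ and $v$, the action *swap* moves to the other of the two, and the action *leave* moves to $e_1$. Elsewhere both actions follow $o\to u$ and $e_1\to\dots\to e_N\to\bot$. The policy $\pi_1$ always leaves. It is optimal for the task that rewards only $e_1$.

Let $L=(1-\gamma^N)/\delta$. At both $u$ and $v$,

$$Q^{\pi_1}_\lambda(\cdot,\text{swap})-Q^{\pi_1}_\lambda(\cdot,\text{leave})=(1+\gamma+\gamma^2L)-(1+\gamma L)=\gamma^{N+1}>0.$$

The greedy policy therefore swaps forever, and $Q^\pi_\lambda(o,a)=\gamma(1+\gamma)/(1-\lambda\gamma^2)$. On the other hand, $Q^{\pi_1}_\lambda(o,a)\to\gamma/\delta$ as $N\to\infty$. The ratio tends to $(1-\gamma^2)/(1-\lambda\gamma^2)$, which is less than $1$ and at most $(1+\gamma)\kappa<2\kappa$. Any large enough $N$ proves the claim. ∎

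### B.2 Proof of Theorem 4.1

We first prove two lemmas. Write $P_j,M_j,G_j$ for $P^{\pi_j},M^{\pi_j},G^{\pi_j}$. Given a vector $\mu_j\ge0$, let $d_j^\top=\mu_j^\top M_j$, and for a function $Z(s,s')$ put

$$\langle Z\rangle_j\triangleq\sum_{s,s'}d_j(s)P_j(s,s')\,Z(s,s').$$

If $g$ is a function of one state, then $g$ stands for $g(s)$ and $g'$ stands for $g(s')$. Since $d_j^\top(I-\gamma P_j)=\mu_j^\top$,

$$\langle g-\gamma g'\rangle_j=\mu_j^\top g.\tag{B.1}$$

The first lemma is the source of the square root. A function that is large at $x$ must either drop quickly along trajectories from $x$ or stay large for a long time.

**Lemma B.1 (Escape).** *Let $0<B\le A$. For every $\psi:\mathcal S\to\mathbb R$ and every state $x$,*

$$\big\langle B\gamma(\psi'-\psi)^2+A\delta\psi^2\big\rangle_j\ \ge\ \sqrt{AB\delta}\;\frac{d_j(x)}{G_j(x)}\,\psi(x)^2.$$

*Proof.* Let $K=\sqrt{AB\delta}$ and

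$$e(s)=A\delta\psi(s)^2+B\gamma\sum_{s'}P_j(s,s')\big(\psi(s')-\psi(s)\big)^2\ \ge0.$$

By Cauchy–Schwarz, $B(\psi'-\psi)^2+K\psi'^2\ge\frac{KB}{K+B}\psi^2$. Also,

$$A\delta+\frac{\gamma KB}{K+B}-K=\frac{\delta K(A-B)}{K+B}\ge0.$$

Together these give $e+\gamma KP_j\psi^2\ge K\psi^2$. As $M_j$ has nonnegative entries, $M_je\ge K\psi^2$.

Counting only the visits to $s$ from time $\tau_x$ onward shows that $M_j(s_0,s)\ge F^{\pi_j}(s_0,x)M_j(x,s)$ for every $s_0$. Summing against $\mu_j(s_0)$ and using Lemma 2.1 gives $d_j(s)\ge d_j(x)M_j(x,s)/G_j(x)$. The left side of the lemma equals $d_j^\top e$, so it is at least $d_j(x)(M_je)(x)/G_j(x)$. ∎

The second lemma controls a high moment of the ratio between the library's values and the value of the composition.

**Lemma B.2 (Moment Bound).** *Let $q\ge1$ and $\beta>0$. For each $j$, let $\mu_j\ge0$ be arbitrary, and let $Y_j=M_jy_j$, where*

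$$0\le y_j\le c_q\,r_\lambda^{\pi_j}+\beta.$$

*If $\pi$ is defined from these $\mu_j$ and $Y_j$ by (4.1), then*

$$\sum_{j,s}\mu_j(s)Y_j(s)\Big(\frac{Y_j(s)}{V^\pi_\lambda(s)+\beta/\delta}\Big)^q\ \le\ \sum_{j,s}\mu_j(s)Y_j(s).$$

*Proof.* **Step 1: a potential.** For the composed policy, write $f_x=F^\pi(\cdot,x)$, $\phi_x=\Phi^\pi_\lambda(x,x)$ and $\omega_x=\omega^\pi_\lambda(x)$. Then $0\le f_x\le1$ and $f_x(x)=1$. With $\mathbf 1_x$ the indicator of $x$, Lemma 2.1 gives

$$V^\pi_\lambda=\sum_xr(x)\phi_xf_x,\qquad \phi_x(I-\gamma P^\pi)f_x=\omega_x\mathbf 1_x,\qquad\lambda\omega_x+(1-\lambda)\phi_x=1.\tag{B.2}$$

Let $\alpha=0$ if $c_q=\kappa$, and let $\alpha=1/3$ otherwise. Define

$$U=\frac\beta\delta+\sum_xr(x)\phi_x\,(f_x-\alpha f_x^2),\qquad z_j=\frac{Y_j}U,\qquad h_j=z_j^{(q+1)/2}.$$

Since $0\le f_x^2\le f_x$,

$$0<U\le V^\pi_\lambda+\beta/\delta,\qquad U\ge(1-\alpha)\sum_xr(x)\phi_xf_x^2.\tag{B.3}$$

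**Step 2: using the composition rule.** Expanding squares shows that $f^2-\gamma f'^2=2f(f-\gamma f')-\gamma(f'-f)^2-\delta f^2$. Hence

$$U-\gamma U'=\beta+\sum_xr(x)\phi_x\Big[(1-2\alpha f_x)(f_x-\gamma f_x')+\alpha\big(\gamma(f_x'-f_x)^2+\delta f_x^2\big)\Big].$$

At each state $s$, the numbers $d_j(s)h_j(s)^2$ are the weights in (4.1) divided by the common factor $U(s)^{q+1}$. Therefore

$$\sum_jd_j(s)h_j(s)^2P_j(s,\cdot)=\Big(\sum_jd_j(s)h_j(s)^2\Big)P^\pi(s,\cdot),$$

including at states where all the weights vanish. Combining the last two displays with the middle identity of (B.2) and $f_x(x)=1$ yields

$$\begin{aligned}\sum_j\langle h_j^2(U-\gamma U')\rangle_j={}&\sum_{j,x}d_j(x)h_j(x)^2\big[\beta+(1-2\alpha)r(x)\omega_x\big]\\&+\alpha\sum_{j,x}r(x)\phi_x\big\langle h_j^2\big(\gamma(f_x'-f_x)^2+\delta f_x^2\big)\big\rangle_j.\end{aligned}\tag{B.4}$$

**Step 3: convexity.** Fix $j$ and drop it from the notation. The weighted AM–GM inequality gives $(q-1)z^{q+1}+2hh'\ge(q+1)z^qz'$. Equivalently,

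$$(h'-h)^2\le z'^{\,q+1}+qz^{q+1}-(q+1)z^qz'.$$

Multiply by $\gamma U'$, add $qh^2(U-\gamma U')$ to both sides, and use $zU=Y$:

$$qh^2(U-\gamma U')+\gamma U'(h'-h)^2\le(q+1)z^q(Y-\gamma Y')-\big(z^qY-\gamma z'^{\,q}Y'\big).$$

Now apply $\langle\cdot\rangle_j$ and sum over $j$. By (B.1) and $(I-\gamma P_j)Y_j=y_j$,

$$\sum_j\mu_j^\top(z_j^qY_j)+R\ \le\ (q+1)\sum_j\langle z_j^qy_j\rangle_j,\tag{B.5}$$

where

$$R\triangleq\sum_j\big\langle qh_j^2(U-\gamma U')+\gamma U'(h_j'-h_j)^2\big\rangle_j.$$

**Step 4: a lower bound on $R$.** We claim that

$$R\ge q\sum_j\langle z_j^{q+1}y_j\rangle_j.\tag{B.6}$$

If $c_q=\kappa$, then $\alpha=0$. The claim follows from (B.4), because $\beta+r(x)\omega_x\ge\beta+\kappa r(x)\ge y_j(x)$.

Otherwise $\alpha=1/3$ and $c_q=\frac13\sqrt{2\delta/(q+2)}\le\frac13$. Let

$$A=\frac q3,\qquad B=\Big(\frac3q+\frac32\Big)^{-1}=\frac{2q}{3(q+2)},$$

so that $B\le A$ and $\sqrt{AB\delta}=qc_q$. Put $\psi_{jx}=h_jf_x$. Then $\psi_{jx}'-\psi_{jx}=h_j(f_x'-f_x)+f_x'(h_j'-h_j)$, and Cauchy–Schwarz gives

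$$\frac q3\,h_j^2(f_x'-f_x)^2+\frac23\,f_x'^2(h_j'-h_j)^2\ \ge\ B(\psi_{jx}'-\psi_{jx})^2.$$

Use (B.4) for the first part of $R$, and the last inequality of (B.3) for the factor $U'$ in the second part. This gives

$$R\ge q\sum_{j,x}d_j(x)h_j(x)^2\Big[\beta+\frac{r(x)\omega_x}3\Big]+\sum_{j,x}r(x)\phi_x\big\langle B\gamma(\psi'_{jx}-\psi_{jx})^2+A\delta\psi_{jx}^2\big\rangle_j.$$

Since $\psi_{jx}(x)=h_j(x)$ and $c_q\le1/3$, Lemma B.1 now gives

$$R\ge q\sum_{j,x}d_j(x)h_j(x)^2\Big[\beta+c_q\,r(x)\Big(\omega_x+\frac{\phi_x}{G_j(x)}\Big)\Big].$$

By the last identity of (B.2),

$$\Big(\omega_x+\frac{\phi_x}{G_j(x)}\Big)\big(\lambda+(1-\lambda)G_j(x)\big)\ge\lambda\omega_x+(1-\lambda)\phi_x=1.$$

The square bracket is therefore at least $\beta+c_qr^{\pi_j}_\lambda(x)\ge y_j(x)$, which proves (B.6).

**Step 5: conclusion.** We have $(q+1)z^q-qz^{q+1}\le1$ for all $z\ge0$, and $y_j\ge0$. Thus (B.5) and (B.6) imply

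$$\sum_j\mu_j^\top(z_j^qY_j)\le\sum_j\langle y_j\rangle_j=\sum_j\mu_j^\top Y_j.$$

The lemma follows from $U\le V_\lambda^\pi+\beta/\delta$. ∎

*Proof of Theorem 4.1.* Let $(\rho_1,\rho_2)=(\rho,1)$ if $\hat\lambda\ge\lambda$, and $(\rho_1,\rho_2)=(1,\rho)$ otherwise. By Lemma 2.1,

$$\rho_1r^{\pi_j}_{\hat\lambda}\le r^{\pi_j}_\lambda,\qquad V^{\pi_j}_{\hat\lambda}\ge\rho_2V^{\pi_j}_\lambda.$$

The scores of Definition 4.1 satisfy

$$(I-\gamma P_j)Y_j=r^{\pi_j}_{\hat\lambda}+2\epsilon+(I-\gamma P_j)\big(\tilde V^j-V^{\pi_j}_{\hat\lambda}\big).$$

The last term is at most $(1+\gamma)\epsilon$ in absolute value, so $0\le(I-\gamma P_j)Y_j\le r^{\pi_j}_{\hat\lambda}+(3+\gamma)\epsilon$.

Multiplying all scores by a common positive constant, with the $\mu_j$ fixed, does not change (4.1). We may therefore apply Lemma B.2 to the functions $c_q\rho_1Y_j$ with any $\beta>c_q\rho_1(3+\gamma)\epsilon$. Each product $\mu_j(s)Y_j(s)$ is $0$ or $1$, and at most one per state is nonzero. We obtain

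$$\sum_s\Big(\frac{c_q\rho_1\max_jY_j(s)}{V^\pi_\lambda(s)+\beta/\delta}\Big)^q\le|\mathcal S|.$$

Every term is then at most $|\mathcal S|$, so $V_\lambda^\pi(s)+\beta/\delta\ge\xi c_q\rho_1\max_jY_j(s)$. Moreover, $Y_j\ge\rho_2V^{\pi_j}_\lambda+(1+\gamma)\epsilon/\delta$. Letting $\beta$ decrease to $c_q\rho_1(3+\gamma)\epsilon$ gives

$$V^\pi_\lambda(s)\ge c_q\,\xi\rho\,W(s)-c_q\rho_1\big[3+\gamma-\xi(1+\gamma)\big]\frac\epsilon\delta.$$

The bracket lies in $[0,4-2\xi]$ and $\rho_1\le1$, which proves (4.2). For $q=2\ln|\mathcal S|\ge1$ we have $\xi=e^{-1/2}>3/5$, which gives (4.3). ∎

### B.3 Proof of Theorem 5.1

Let

$$C=\lambda+\min\Big\{\frac{1-\lambda}\delta,\ \frac1{\sqrt\delta}\Big\},$$

so that $1/C$ is the factor in the theorem. We first prove an averaged statement about the classical stationary policy with prescribed occupancies [5]. We then make it hold at every state with a fixed-point argument modeled on [6].

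Fix a history-dependent policy $\sigma_s$ for each start state $s$. For a strictly positive vector $\mu$, write $\mathbb E_\mu[\cdot]=\sum_s\mu(s)\,\mathbb E_{\sigma_s}[\,\cdot\mid s_0=s]$, and define

$$D(s,a)=\mathbb E_\mu\sum_{t\ge0}\gamma^t\mathbb 1(s_t=s,a_t=a),\qquad d(s)=\sum_aD(s,a),\qquad\pi_\mu(a\mid s)=\frac{D(s,a)}{d(s)}.$$

**Lemma B.3 (Averaged Guarantee).** *For every strictly positive $\mu$,*

$$\sum_s\mu(s)V_\lambda^{\pi_\mu}(s)\ge\frac1C\sum_s\mu(s)V^{\sigma_s}_\lambda(s).$$

*Proof.* Write $\pi=\pi_\mu$. Separating the term $t=0$ gives $d^\top=\mu^\top+\gamma d^\top P^\pi$, so $d^\top=\mu^\top M^\pi$.

Fix a state $x$, and let $f=F^\pi(\cdot,x)$, $G=G^\pi(x)$ and $g_t=\gamma^{t/2}f(s_t)$. Since $(I-\gamma P^\pi)f=\mathbf 1_x/G$,

$$\frac{d(x)}G=\sum_sd(s)f(s)\,(f-\gamma P^\pi f)(s)=\mathbb E_\mu\sum_{t\ge0}\big(g_t^2-\sqrt\gamma\,g_tg_{t+1}\big).$$

Let $b_\pm=(1\pm\sqrt\delta)/2$, so that $b_++b_-=1$ and $2\sqrt{b_+b_-}=\sqrt\gamma$. Along each trajectory we use

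$$\sqrt\gamma\,g_tg_{t+1}\le\begin{cases}b_+g_t^2+b_-g_{t+1}^2,&t<\tau_x,\\ b_-g_t^2+b_+g_{t+1}^2,&t\ge\tau_x.\end{cases}$$

In the sum of these bounds, every $g_t^2$ has coefficient at most $1$. If $\tau_x<\infty$, then $g_{\tau_x}^2=\gamma^{\tau_x}$ has coefficient at most $2b_-=1-\sqrt\delta$. Hence

$$d(x)/G\ge\sqrt\delta\;\mathbb E_\mu[\gamma^{\tau_x}].\tag{B.7}$$

Let $\Lambda(x)=\mathbb E_\mu\sum_t\gamma^t\lambda^{n_t(x)}\mathbb 1(s_t=x)$. Clearly $\Lambda(x)\le d(x)$, and summing a geometric series gives $(1-\lambda)\Lambda(x)\le\mathbb E_\mu[\gamma^{\tau_x}]$. With $G\le1/\delta$ and (B.7), these imply

$$\big(\lambda+(1-\lambda)G\big)\Lambda(x)\le C\,d(x).$$

By Lemma 2.1, $\sum_s\mu(s)\Phi^\pi_\lambda(s,x)=d(x)\,\omega^\pi_\lambda(x)\ge\Lambda(x)/C$. Multiply by $r(x)$ and sum over $x$. ∎

*Proof of Theorem 5.1.* Fix $\eta>0$, and choose $\sigma_s$ with $V^{\sigma_s}_\lambda(s)\ge V^*_\lambda(s)-\eta$. For a probability vector $\mu$, let

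$$\Delta_s(\mu)=V_\lambda^{\pi_{\mu+\eta\mathbf 1}}(s)-V_\lambda^{\sigma_s}(s)/C.$$

By Lemma 2.1, values are continuous in the stationary policy, so $\Delta_s$ is continuous in $\mu$. Map $\mu$ to the set of probability vectors supported on $\arg\min_s\Delta_s(\mu)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\mu$. Lemma B.3, applied to $\mu+\eta\mathbf 1$, then gives

$$\min_s\Delta_s(\mu)=\sum_s\mu(s)\Delta_s(\mu)\ge-\eta\sum_s\Delta_s(\mu)\ge-\eta\,|\mathcal S|\,\|r\|_\infty/\delta.$$

Stationary policies form a compact set. Any limit point of the policies $\pi_{\mu+\eta\mathbf 1}$ as $\eta\to0$ satisfies the theorem. ∎

### B.4 Proof of Theorem 5.2

**Lemma B.4 (Hedgerow).** *For $\lambda<1$ and all integers $m,k\ge1$,*

$$c^*(\gamma,\lambda)\le\Big(\sqrt{1-\gamma^2}+2(m-1)\delta\Big)\cdot\frac{1-\gamma\lambda+\lambda/k}{1-\lambda}\cdot\frac{m-1+k}{m\,\gamma^{m-1}}.$$

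*Proof.* Let $\mathcal S=\{0,1,\dots,Nm\}$. Multiples of $m$, called patches, have initial reward $1$, and all other states have reward $0$. The actions are *left* and *right*, and a move off either end leaves the state unchanged. At a patch, a move succeeds with probability $1/k$, and otherwise the agent stays in place. Elsewhere moves always succeed. The library consists of "always left" and "always right".

*The library does well from every state.* From any start, one of the two policies crosses at least $\lfloor N/2\rfloor$ patches. It reaches the first within $m-1$ steps, and the mean time between consecutive arrivals is $m-1+k$. Discounted to the time of arrival, each patch yields expected reward

$$\sum_{i\ge0}\big(\gamma\lambda(1-1/k)\big)^i\ge\frac1{1-\gamma\lambda+\lambda/k}.$$

Apply Jensen's inequality to the arrival times, and use $1-\gamma^{m-1+k}\le(m-1+k)\delta$. This gives

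$$\liminf_{N\to\infty}\ \min_sW(s)\ge\frac{\gamma^{m-1}}{(1-\gamma\lambda+\lambda/k)(m-1+k)\,\delta}.\tag{B.8}$$

*Every stationary policy does badly from some state.* Fix a stationary $\pi$ and an invariant distribution $\nu$ of $P^\pi$. The chain moves at most one step at a time, so the flow across each edge balances and $\nu$ is reversible. Since $\nu^\top M^\pi=\nu^\top/\delta$, Lemma 2.1 gives

$$\min_sV^\pi_\lambda(s)\le\nu^\top V_\lambda^\pi\le\frac1{\delta(1-\lambda)}\sum_{\text{patches }x}\frac{\nu(x)}{G^\pi(x)}.\tag{B.9}$$

By reversibility, the form $\mathcal E(\psi,\chi)=\sum_s\nu(s)\psi(s)(\chi-\gamma P^\pi\chi)(s)$ is symmetric, and

$$\mathcal E(\psi,\psi)=\delta\sum_s\nu(s)\psi(s)^2+\frac\gamma2\sum_{s,s'}\nu(s)P^\pi(s,s')\big(\psi(s')-\psi(s)\big)^2\ge0.$$

For $\chi=M^\pi(\cdot,x)$ we have $\mathcal E(\psi,\chi)=\nu(x)\psi(x)$ and $\mathcal E(\chi,\chi)=\nu(x)G^\pi(x)$. Cauchy–Schwarz gives the usual Dirichlet principle: $\nu(x)/G^\pi(x)\le\mathcal E(\psi,\psi)$ whenever $\psi(x)=1$.

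We apply it to $\psi_x(s)=\zeta^{|s-x|}$, where $\zeta\in(0,1)$ solves $\gamma(1+\zeta^2)=2\zeta$. This choice gives

$$\gamma(1-\zeta)^2=2\delta\zeta,\qquad\frac{1+\zeta}{1-\zeta}=\sqrt{\frac{1+\gamma}{1-\gamma}}.$$

An interval of $\ell$ integers contains at most $(\ell+m-1)/m$ multiples of $m$. Integrating over level sets shows that every summable unimodal $\varphi:\mathbb Z\to[0,\infty)$ satisfies

$$m\sum_{x\in m\mathbb Z}\varphi(x)\le\sum_{x\in\mathbb Z}\varphi(x)+(m-1)\max\varphi.$$

For each fixed $s$, we use this for two unimodal functions of $x$:

- $\psi_x(s)^2$, which has sum $(1+\zeta^2)/(1-\zeta^2)$ and maximum $1$;
- $(\psi_x(s+1)-\psi_x(s))^2$, which has sum $2(1-\zeta)^2/(1-\zeta^2)$ and maximum $(1-\zeta)^2$.

It follows that

$$\begin{aligned}m\sum_{\text{patches }x}\mathcal E(\psi_x,\psi_x)&\le\frac{\delta(1+\zeta^2)+\gamma(1-\zeta)^2}{1-\zeta^2}+(m-1)\Big(\delta+\frac\gamma2(1-\zeta)^2\Big)\\&=\delta\,\frac{1+\zeta}{1-\zeta}+(m-1)\delta(1+\zeta)\\&\le\sqrt{1-\gamma^2}+2(m-1)\delta.\end{aligned}$$

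Substitute this into (B.9), divide by (B.8), and let $N\to\infty$. ∎

*Proof of Theorem 5.2.* All the lower bounds follow from Theorem 5.1, since $V_\lambda^*\ge W$. For the first one, we use $\max\{\kappa,\sqrt\delta/2\}\ge(\kappa+\sqrt\delta)/3$.

For the upper bound at $\lambda=0$, take $m=k=1$ in Lemma B.4. For fixed $\lambda<1$ and $\gamma\to1$, take $k=\lceil\delta^{-1/8}\rceil$ and $m=\lceil\delta^{-1/4}\rceil$. The first factor in the lemma is then $(\sqrt2+o(1))\sqrt\delta$, and the other two tend to $1$.

It remains to prove the uniform upper bound. A one-state environment shows that $c^*\le1$, which suffices if $\kappa>1/10$. If $\kappa\le1/10$, then $\lambda<1$, and we take $m=k=\lceil1/(1-\gamma\lambda)\rceil$. With this choice,

$$(m-1)\delta\le\kappa,\qquad\gamma^{m-1}\ge1-\kappa,\qquad\frac\lambda k\le1-\gamma\lambda,\qquad\frac{1-\gamma\lambda}{1-\lambda}=\frac{\gamma}{1-\kappa}.$$

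Lemma B.4 then gives

$$c^*(\gamma,\lambda)\le\frac{4(\sqrt{2\delta}+2\kappa)}{(1-\kappa)^2}\le10(\sqrt\delta+\kappa).\qquad∎$$

## C From State Values to Action Values

The bound (2.1) is stated for action values. Our guarantees carry over with the same factor when that factor is at most $\kappa$, and with at least half of it otherwise.

**Lemma C.1 (Action Values).** *Suppose a stationary policy $\pi$ satisfies $V^\pi_\lambda\ge cW-\eta$ at every state, where $c\in[0,1]$ and $\eta\ge0$. Then, for all $s$ and $a$,*

$$Q^\pi_\lambda(s,a)\ge\frac c{1+\max\{c-\kappa,0\}}\,\max_jQ^{\pi_j}_\lambda(s,a)-\eta.$$

*Proof.* Let $s'\sim p(\cdot\mid s,a)$. After the first step, the reward at $s$ is $\lambda r(s)$, so every stationary $\sigma$ satisfies

$$Q^\sigma_\lambda(s,a)=r(s)+\gamma\,\mathbb E\big[V^\sigma_\lambda(s')-(1-\lambda)r(s)\Phi^\sigma_\lambda(s',s)\big].$$

Since $0\le\Phi^\sigma_\lambda\le1/(1-\gamma\lambda)$, this gives

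$$Q^{\pi_j}_\lambda(s,a)\le r(s)+\gamma\,\mathbb EW(s'),\qquad Q^\pi_\lambda(s,a)\ge\kappa r(s)+\gamma c\,\mathbb EW(s')-\eta.$$

These prove the lemma when $c\le\kappa$. If $c>\kappa$, let $w=1/(1+c-\kappa)$. Average the second inequality, with weight $w$, and the trivial bound $Q^\pi_\lambda(s,a)\ge r(s)$, with weight $1-w$. The result is $Q^\pi_\lambda(s,a)\ge wc\,\big(r(s)+\gamma\,\mathbb EW(s')\big)-\eta$. ∎

## D Additional Related Work

The closest earlier result is the GPI theorem of [1], and we are not aware of a later improvement of it. Several ingredients of our proofs come from elsewhere. Following the stored policy of highest value at each state is the policy switching of [7], which (4.1) softens. Matching occupancies with a stationary policy is classical [5]. Weighting experts by their densities, and using a fixed point to make one mixture good for all sources, is due to [6] in the setting of domain adaptation. Controlling the recurrence of a nonreversible chain by a quadratic energy is standard in potential theory [8]. The scalar inequality in Step 3 of Lemma B.2 is of Stroock–Varopoulos type; see [9].

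DMU is also related to submodular RL, where the curvature-dependent guarantees of [10, 11] play a role similar to that of $\kappa$. For general monotone submodular rewards and a finite horizon $H$, Rohwedder and Zenklusen [12] obtain an $O(\log H)$-approximation in quasi-polynomial time and an $O(H^\varepsilon)$-approximation in polynomial time. Their policies are planned for a given initial distribution, and they depend on the time step and on earlier states. Theorem 5.2 shows that such ratios are out of reach for a single stationary policy that must serve every start state.

With $\lambda=0$ and deterministic transitions, the planning problem is a discounted-reward traveling salesman problem [13]. Local rules for it that know which rewards remain are studied in [14]. Finally, [15] shows that memory is needed for a related single-trajectory exploration objective. Theorems 5.1 and 5.2 determine the worst-case cost of having no memory under DMU, up to constant factors.
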